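# A Short Proof of Non-Asymptotic Bounds for Off-Policy Evaluation with Deep ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the finite-sample bound of Anonymous (2020) for fitted Q-evaluation with deep ReLU networks. We approximate Bellman targets locally by sums of exponentials. The approximating network then consists of a single three-layer module used repeatedly, and no network for squares, products or polynomials is needed. One exponential moment replaces local Rademacher complexities, peeling and chaining. The proof accounts for the reuse of data across iterations, allows any sampling distribution, and gives a slightly better bound with fewer layers.

## 1 Introduction

In batch reinforcement learning, a policy has to be assessed from transitions recorded under other policies. Fitted Q-evaluation (FQE) solves this off-policy evaluation (OPE) problem by repeated least squares. Anonymous (2020), called *the source* below, studies FQE over ReLU networks with at most $(2+\lceil\log_2\beta\rceil)(11+\beta/d)$ layers and $W_n\asymp n^{d/(d+2\beta)}$ nonzero quantized weights. Its main theorem says that, with probability at least $1-e^{-\lambda}$,

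$$
|v_K-v^\pi|\le \frac{2\gamma^{K/2}V_{\max}}{(1-\gamma)^{1/2}}+\frac{C\sqrt{\kappa(\rho\|\mu)}}{1-\gamma}\left(n^{-\frac{\beta}{d+2\beta}}\log n+\sqrt{\frac{\lambda+\log K+\log\log n}{n}}\right). \tag{1}
$$

Here $n$ is the sample size, $K$ the number of iterations, $d$ the dimension, $\beta$ the smoothness, and $\kappa(\rho\|\mu)$ a measure of distributional shift.

The source's proof uses a Talagrand-type inequality, Rademacher contraction, sub-root fixed points, peeling and chaining. It also imports a pseudo-dimension bound and an approximation theorem for networks. We prove (1) without invoking any of these results.

The main simplification comes from the identity

$$ue^{t}=(e^{a}u)\,e^{t-a}.$$

If $a$ is the leading digit of $t$, taken with its place value, the update $(t,u)\mapsto(t-a,e^au)$ is piecewise affine. After a fixed number of such updates in a large base, $t$ is negligible and $u$ has become the desired product. Looking up the coefficients of a local expansion is also piecewise affine. One formula for piecewise affine maps therefore builds the whole network.

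At the weight precision chosen in the source's proof, our argument needs only calculus and elementary probability. The source's definition can also be read as allowing unlimited precision. We cover that reading too, with Warren's count of polynomial sign patterns as the only outside result.

**Outline.** Section 2 fixes the setting and credits earlier work. Section 3 states three propositions and derives Theorem 1, which implies (1). Section 4 discusses the result. Appendix A contains the proofs, and Appendix B is needed only for unlimited precision.

## 2 Background and Related Literature

### 2.1 Off-Policy Evaluation Problem

Consider a Markov decision process on $\mathcal X=\mathcal S\times\mathcal A=[-1/2,1/2]^d$ with transition kernel $P$, discount $\gamma\in[0,1)$ and rewards in $[-R_{\max},R_{\max}]$. Put $V=V_{\max}=R_{\max}/(1-\gamma)$.

The evaluation policy $\pi$ induces a Markov kernel $P^\pi$ on $\mathcal X$ and an initial state-action distribution $\rho$. With $\bar r$ the mean reward, let $T^\pi f=\bar r+\gamma P^\pi f$. Its bounded fixed point $Q^\pi$ satisfies $|Q^\pi|\le V$, and the target is $v^\pi=\int Q^\pi d\rho$.

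The data are $n\ge3$ independent copies $z_i=(x_i,r_i,s_i')$ of a transition $z=(x,r,s')$ with $x\sim\mu$.

**Additional Notations.** We write $\|\cdot\|_\mu$ for the $L_2(\mu)$ norm and $\mathbb E_n$ for the sample average. Constants $C$ may change between occurrences. They depend only on $d,\beta,V$ and the fixed network constants of Section 2.3, and never on $n,K,\lambda$ or $\mu$.

### 2.2 Related Literature

Error propagation for fitted iterations is classical (Munos and Szepesvári, 2008; Le et al., 2019). So is the treatment of data reuse by a bound that is uniform over both the fitted function and its target; see Haußmann et al. (2026, Proposition 49) for a recent version. Our regression step follows the finite-class analysis of Chen and Jiang (2019). For neural networks, Fan et al. (2020) and Ji et al. (2022) use fresh data in each regression. Nguyen-Tang et al. (2022) allow reuse in Besov spaces and obtain the exponent $\beta/(2d+2\beta)$.

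The shortest route to (1) that we can assemble from earlier work combines the finite-class analysis with the approximation theorem of Petersen and Voigtlaender (2018), as extended to general $\mu$ by Voigtlaender and Petersen (2019). Most of the work on that route lies in the approximation theorem. Following Yarotsky (2017), it builds sawtooth functions, squares, products, monomials and polynomials, and then cuts the polynomials off to cells. The sharper construction of Nagler (2026) for fully connected networks also uses monomial and product modules. Our contribution is to replace this sequence of constructions by one module acting on local exponential sums.

The separate ingredients have precedents:

- The module is a variant of the cutoff of Petersen and Voigtlaender (2018), who also count quantized networks. The random shift comes from Voigtlaender and Petersen (2019), and the rounding argument from Bölcskei et al. (2019).
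- Computing exponentials digit by digit is classical computer arithmetic (Muller, 2016). Digit extraction by networks appears in Bartlett et al. (1998), and Huybrechs (2025) gives a recursive ReLU construction of the exponential.
- Appendix B adapts the sampling argument of Dudley (1978), the layerwise count of Bartlett et al. (1998), and symmetrization with a quadratic offset (Liang et al., 2015).

### 2.3 Deep ReLU Networks

An $L$-layer network is a composition of $L$ affine maps, with $\sigma(t)=\max\{t,0\}$ applied coordinatewise between them. Biases count as weights. Weights are $(s,\epsilon)$-quantized if they lie in $[-\epsilon^{-s},\epsilon^{-s}]\cap2^{-s\lceil\log_2(1/\epsilon)\rceil}\mathbb Z$. Set

$$\tau_n=n^{-\frac{\beta}{d+2\beta}},\qquad W=W_n\asymp n^{\frac d{d+2\beta}},\qquad L_0=3\lceil\beta/d\rceil+4,$$

and fix any integer $L\ge L_0$. Let $\mathcal F_n$ consist of the functions bounded by $V$ that are realized with at most $L$ layers and at most $W$ nonzero quantized weights. Our results hold under both readings of "quantized":

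- **(a) Prescribed precision.** The weights are $(s,\epsilon_n)$-quantized, where $\epsilon_n\le1/2$, $\epsilon_n\asymp\tau_n$, and $s$ is a sufficiently large constant. The source's proof makes this choice.
- **(b) Unlimited precision.** Each network may use its own pair $(s,\epsilon)$.

Both classes are countable, so the suprema below are measurable.

The source's depth bound is at least $L_0$ whenever it is positive, that is, for $\beta>1/4$. Indeed, for $1/4<\beta\le1$ it is at least $11$, while $L_0=7$. For $\beta>1$ it is at least $33+3\beta/d$. Our results hold for every $\beta>0$.

### 2.4 Regularity of the regression functions

Write $\beta=m+\zeta$ with $m\in\mathbb N_0$ and $\zeta\in(0,1]$. Let $\mathcal G$ be the set of $g\in C^m(\mathcal X)$ with $|g|\le V$ whose derivatives of order $m$ are $\zeta$-Hölder with constant $V$.

All derivatives of such a $g$ up to order $m$ are bounded by $C$. This holds because each of its Taylor polynomials of degree $m$ is bounded by $C$ on $\mathcal X$, and all norms on polynomials of degree at most $m$ are equivalent.

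## 3 Fitted Q-Evaluation with Deep ReLU Networks

### 3.1 Algorithm

For $q\in\mathcal F_n$, define the label

$$y_q(z)=r+\gamma\int q(s',a)\,\pi(da|s').$$

Then $|y_q|\le V$ and $\mathbb E[y_q\mid x]=T^\pi q(x)$.

**Algorithm 1 (FQE).**

1. Start from any $Q_0\in\mathcal F_n$.
2. For $k=1,\dots,K$, choose $Q_k\in\mathcal F_n$ minimizing $f\mapsto\mathbb E_n(f-y_{Q_{k-1}})^2$ to within $1/n$.
3. Return $v_K=\int Q_K\,d\rho$.

Exact minimizers are allowed; the tolerance covers the possibility that none exists in case (b). The source's pseudocode prints the output as $\|Q_K\|_\rho$, which could not estimate a negative value. Its proof uses the integral, as we do.

### 3.2 Finite-Sample Error Bound

**Assumption 3.1 (Completeness).** $T^\pi f\in\mathcal G$ for every $f\in\mathcal F_n$.

**Assumption 3.2 (Concentration coefficients).** The coefficients $\kappa_j=\|d(\rho(P^\pi)^j)/d\mu\|_\infty$ exist, and $\kappa=(1-\gamma)\sum_{j\ge0}\gamma^j\kappa_j$ is finite.

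Both follow from the source's assumptions with the same numbers. The source takes a supremum over all sequences of policies, so $\kappa\le\kappa(\rho\|\mu)$.

The first proposition reduces the problem to the residuals $e_k=Q_k-T^\pi Q_{k-1}$.

**Proposition 1 (Error propagation).** *Under Assumption 3.2,*

$$|v_K-v^\pi|\le2V\gamma^K+\frac{\sqrt\kappa}{1-\gamma}\max_{1\le k\le K}\|e_k\|_\mu.$$

The second controls all residuals on a single event.

**Proposition 2 (Regression).** *For every $\lambda\ge0$, with probability at least $1-e^{-\lambda}$, all $k\ge1$ satisfy*

$$\|e_k\|_\mu^2\le3\inf_{f\in\mathcal F_n}\|f-T^\pi Q_{k-1}\|_\mu^2+C\,\frac{W\log n+\lambda}{n}.$$

The third bounds the infimum.

**Proposition 3 (Approximation).** *For every probability measure $\mu$ on $\mathcal X$ and every $g\in\mathcal G$, some $f\in\mathcal F_n$ satisfies $\|f-g\|_\mu\le C\tau_n$.*

**Theorem 1.** *Let Assumptions 3.1 and 3.2 hold, and let $\lambda\ge0$. With probability at least $1-e^{-\lambda}$, simultaneously for all $K\ge1$,*

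$$|v_K-v^\pi|\le2V\gamma^K+\frac{C\sqrt\kappa}{1-\gamma}\left(n^{-\frac\beta{d+2\beta}}\sqrt{\log n}+\sqrt{\frac\lambda n}\right).$$

*In particular, (1) holds.*

*Proof.* Since $W/n\asymp\tau_n^2$, Propositions 2 and 3 give $\|e_k\|_\mu^2\le C(\tau_n^2\log n+\lambda/n)$ for all $k$. Insert this into Proposition 1. To obtain (1), use $\gamma^K\le\gamma^{K/2}(1-\gamma)^{-1/2}$ and $\log n\ge1$. ∎

## 4 Discussion

The proof also settles two points left untreated in the source's argument. That argument regards $Q_{k-1}$ as fixed although it depends on the sample, and it applies a Lebesgue-measure approximation theorem in $L_2(\mu)$. Here Proposition 2 is uniform over targets, and Proposition 3 is uniform over $\mu$.

Dispensing with product networks also removes the factor $\log\beta$ from the depth. For Lebesgue measure, the approximation rate in Proposition 3 requires at least $\beta/(2d)$ layers (Voigtlaender and Petersen, 2019, Theorem II.4), so $L_0$ is optimal for that rate up to an absolute factor. Like the source, we do not address the cost of solving the least-squares problems.

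## Appendix A. Proofs

### A.1. Proof of Proposition 1

Iterating $Q_k-Q^\pi=\gamma P^\pi(Q_{k-1}-Q^\pi)+e_k$ gives

$$Q_K-Q^\pi=\gamma^K(P^\pi)^K(Q_0-Q^\pi)+\sum_{j=0}^{K-1}\gamma^j(P^\pi)^je_{K-j}.$$

Integrate against $\rho$. In absolute value, the first term contributes at most $2V\gamma^K$, and the $j$th summand at most

$$\gamma^j\|e_{K-j}\|_{\rho(P^\pi)^j}\le\gamma^j\sqrt{\kappa_j}\,\|e_{K-j}\|_\mu.$$

Finally, $\sum_j\gamma^j\sqrt{\kappa_j}\le\sqrt\kappa/(1-\gamma)$ by Cauchy–Schwarz. ∎

### A.2. Proof of Proposition 2

For $f,q\in\mathcal F_n$, define the scaled excess loss

$$h_{f,q}=\frac{(f-y_q)^2-(T^\pi q-y_q)^2}{256V^2}=\frac{(f-T^\pi q)(f+T^\pi q-2y_q)}{256V^2}.$$

Then $|h_{f,q}|\le|f-T^\pi q|/(64V)\le1/32$. Together with $\mathbb E[y_q\mid x]=T^\pi q(x)$, this gives

$$\mathbb Eh_{f,q}=\frac{\|f-T^\pi q\|_\mu^2}{256V^2},\qquad 8\,\mathbb Eh_{f,q}^2\le\tfrac12\mathbb Eh_{f,q}. \tag{2}$$

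**Step 1: An exponential moment.** Let $\mathcal H=\{\pm h_{f,q}:f,q\in\mathcal F_n\}$. We claim that

$$\mathbb E\sup_{h\in\mathcal H}\exp\big(n(\mathbb E_nh-\mathbb Eh-8\mathbb Eh^2)\big)\le e^{CW\log n}. \tag{3}$$

A hidden unit whose bias and incoming weights all vanish can be deleted. Hence every member of $\mathcal F_n$ is realized with hidden width $W$. Its *support*, meaning its depth and the positions of its nonzero weights, can be chosen in at most $(CW)^{2W}$ ways.

In case (a), each weight takes at most $n^C$ values, so $|\mathcal H|\le2|\mathcal F_n|^2\le e^{CW\log n}$. Bound the supremum in (3) by the sum. Each term has expectation at most $1$, by independence and

$$\mathbb Ee^h\le1+\mathbb Eh+\mathbb Eh^2\le e^{\mathbb Eh+\mathbb Eh^2}.$$

In case (b), inequality (3) is Lemma 2.

**Step 2: Least squares.** Put $\xi=(CW\log n+\lambda)/n$. By (2), (3) and Markov's inequality, with probability at least $1-e^{-\lambda}$,

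$$|\mathbb E_nh_{f,q}-\mathbb Eh_{f,q}|\le\tfrac12\mathbb Eh_{f,q}+\xi\qquad\text{for all }f,q\in\mathcal F_n.$$

On this event we may take $q=Q_{k-1}$, however it depends on the data. For every $f\in\mathcal F_n$, the choice of $Q_k$ gives

$$\tfrac12\mathbb Eh_{Q_k,q}-\xi\le\mathbb E_nh_{Q_k,q}\le\mathbb E_nh_{f,q}+\frac Cn\le\tfrac32\mathbb Eh_{f,q}+\xi+\frac Cn,$$

where $\mathbb E$ integrates over a fresh transition only. Multiply by $512V^2$ and use (2). ∎

### A.3. Proof of Proposition 3

It suffices to treat case (a), whose class is the smaller one. We may assume that $n$ exceeds a constant, since otherwise $f=0$ works. Translate $\mathcal X$ to $[0,1]^d$; the translation is absorbed into the first layer before the weights are rounded.

For an integer $N\ge2$, set

$$b=N^d,\qquad\ell=\lceil\beta/d\rceil,\qquad\eta=b^{-\ell}\le N^{-\beta},\qquad\delta=\eta^3.$$

We construct a network with at most $C_0N^d$ nonzero weights and error at most $CN^{-\beta}$. We take $N=\lfloor(W/C_0)^{1/d}\rfloor$, so that $N^{-\beta}\asymp\tau_n$.

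**Step 1: Local exponential sums.** By the chain rule, $y\mapsto g(\log y_1,\dots,\log y_d)$ has $\beta$-Hölder norm at most $C$ on $[1,e]^d$. For $j\in\{0,\dots,N\}^d$, take its Taylor polynomial of degree $m$ at $(e^{j_i/N})_{i\le d}$ and expand it in the monomials $y^\alpha=e^{\alpha\cdot x}$. This gives coefficients $|c_{\alpha,j}|\le C$ such that

$$\Big|g(x)-\sum_{|\alpha|\le m}c_{\alpha,j}e^{\alpha\cdot x}\Big|\le CN^{-\beta}\qquad\text{for }x\in\mathcal X,\ \|x-j/N\|_\infty\le1/N. \tag{4}$$

**Step 2: The module.** Let $B_1,\dots,B_J\subset[-C,C]^p$ be closed boxes at pairwise $\ell_1$-distance at least $\delta$, where $p\in\{d,2\}$. Let $A_1,\dots,A_J$ be affine functions with coefficients bounded by $C$, and let the constant $\Lambda$ bound every $|A_j|$ on $[-C,C]^p$. The $\ell_1$-distance from $w$ to $B_j=\prod_i[a_{ji},a'_{ji}]$ is

$$\Delta_j(w)=\sum_i\big(\sigma(a_{ji}-w_i)+\sigma(w_i-a'_{ji})\big).$$

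Consider the function

$$\sum_{j=1}^J\Big[\sigma\big(A_j(w)-\Lambda\Delta_j(w)/\delta\big)-\sigma\big(-A_j(w)-\Lambda\Delta_j(w)/\delta\big)\Big]. \tag{5}$$

It equals $A_j(w)$ on $B_j$, because there $\Delta_j=0$ and all other brackets vanish. Writing $w_i=\sigma(w_i)-\sigma(-w_i)$ shows that (5) is a three-layer network with at most $CJ$ nonzero weights, each of size at most $C/\delta$.

For vector-valued $A_j$ we use parallel copies. To compose modules, we pass each output $o$ through the two units $\sigma(o),\sigma(-o)$ and let the next module read their difference. The depths then add, and the total number of weights at most doubles.

**Step 3: Avoiding the gaps between boxes.** Let $\Gamma=\eta\mathbb Z+[0,\eta-\delta]$. If $t\in\Gamma$ and $a$ is a positive integer multiple of $\eta$, then

$$t-a\lfloor t/a\rfloor\in\Gamma\cap[0,a-\delta]. \tag{6}$$

This applies to $a=1/N$ and to $a=b^{-1},\dots,b^{-\ell}$.

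Given $\theta\in[0,\eta)$, call $x$ *good* if all the numbers $x_i+\theta$ $(i\le d)$ and $\alpha\cdot x+\theta$ $(|\alpha|\le m)$ lie in $\Gamma$. For uniformly random $\theta$, each of them misses $\Gamma$ with probability $\delta/\eta=\eta^2$. By Fubini's theorem, we can fix $\theta$ so that

$$\mu\{x:x\text{ is not good}\}\le C\eta^2. \tag{7}$$

**Step 4: The network.** Fix $\alpha$ and follow a good point $x$. By (6), it lies in one of the boxes

$$j/N-(\theta,\dots,\theta)+[0,1/N-\delta]^d,\qquad j\in\{0,\dots,N\}^d,$$

and (4) holds for this $j$. A first module, built on these boxes, computes

$$(t,u)=(\alpha\cdot x+\theta,\ c_{\alpha,j}).$$

Here $t\in\Gamma\cap[0,m+1)$.

Let $D$ be a constant bounding all $|c_{\alpha,j}|e^{m+1}$. For $k=1,\dots,\ell$ in turn, apply the module that computes

$$(t,u)\mapsto\big(t-ib^{-k},\ e^{ib^{-k}}u\big)\quad\text{on }[ib^{-k},(i+1)b^{-k}-\delta]\times[-D,D],$$

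where $i$ ranges over the integers $0\le i<(m+1)b$.

Each update preserves $ue^t$. By (6) and induction, after update $k$ we have $t\in\Gamma\cap[0,b^{-k})$, and hence $|u|\le|ue^t|\le D$. Thus every module receives a point in one of its boxes.

At the end, both $t$ and $\theta$ lie in $[0,\eta)$, and

$$u=c_{\alpha,j}e^{\alpha\cdot x}e^{\theta-t}.$$

So $u$ is within $C\eta$ of $c_{\alpha,j}e^{\alpha\cdot x}$.

Run these networks in parallel for $|\alpha|\le m$ and add their outputs $u$ in the last affine map. The result has $3(\ell+1)$ layers and at most $CN^d$ nonzero weights. By (4), it is within $CN^{-\beta}$ of $g$ at every good point.

**Step 5: Rounding and clipping.** The depth is fixed, and the widths and weights are bounded by a fixed power of $n$. By induction over the layers, changing each weight by at most $\xi\le1$ changes the output on $\mathcal X$ by at most $n^c\xi$, where $c=c(d,\beta)$.

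The quantization grid has mesh at most $\epsilon_n^s$ and range $\epsilon_n^{-s}$. Once the constant $s$ is large enough, the mesh is at most $n^{-c}\eta$, and the range exceeds the size of every weight by at least $V+1$. Round the weights to the grid. Zeros remain zero, and the output moves by at most $\eta$.

Let $V'$ be the largest grid point in $[0,V]$, and clip the output $o$ to $[-V',V']$ by

$$o\mapsto\sigma(o+V')-\sigma(o-V')-V'.$$

The weights stay on the grid, their number is at most $C_0N^d$, and the depth becomes $3\ell+4=L_0$. The resulting function $f$ therefore lies in $\mathcal F_n$.

Since $|g|\le V$, clipping increases the pointwise error by at most $V-V'\le\eta$. Hence $|f-g|\le CN^{-\beta}$ at good points, and $|f-g|\le2V$ elsewhere. By (7),

$$\|f-g\|_\mu^2\le CN^{-2\beta}+C\eta^2\le CN^{-2\beta}.\qquad∎$$

## Appendix B. Supporting lemmas

This appendix proves (3) for unlimited precision. We use the following form of Warren's theorem (Warren, 1968; Goldberg and Jerrum, 1995):

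*Any $k$ real polynomials of degree at most $L$ in $W$ variables realize at most $(8eLk)^W$ sign vectors in $\{-1,0,1\}^k$.*

The published bound is $(8eLk/W)^W$ for $k\ge W$. For $k<W$, the trivial bound $3^k$ suffices.

**Lemma 1.** *For every probability measure $\nu$ on $\mathcal X$, the class $\mathcal F_n$ contains a $V/n$-net in $L_1(\nu)$ of size at most $e^{CW\log n}$.*

*Proof.* Let $f_1,\dots,f_M\in\mathcal F_n$, with $M\ge3$, be pairwise more than $V/n$ apart. Draw $k=\lceil4n\log M\rceil$ independent pairs $(x_i,t_i)$ from $\nu\otimes\mathrm{Unif}[-V,V]$. Two given functions in the list have the same pattern $(\mathbf 1\{f(x_i)>t_i\})_{i\le k}$ with probability at most $(1-\frac1{2n})^k\le M^{-2}$. So for some draw, all $M$ patterns are distinct.

Fix this draw and one of the at most $(CW)^{2W}$ supports. Given the signs of the pre-activations in earlier layers, the pre-activations of the next layer at $x_1,\dots,x_k$ are at most $kW$ polynomials of degree at most $L$ in the weights. Apply Warren's theorem once per layer, subtracting $t_i$ at the output. This gives

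$$M\le(CW)^{2W}(8eLkW)^{LW},\qquad\text{so}\qquad\log M\le CW(\log n+\log\log M).$$

Since $CW\log\log M\le\frac12\log M+CW\log(2CW)$, we get $\log M\le C'W\log n$. A maximal separated set is the required net. ∎

**Lemma 2.** *Inequality (3) holds in case (b).*

*Proof.* Take an independent copy $z_1',\dots,z_n'$ of the sample and put

$$S(h)=\sum_{i=1}^n\big(h(z_i)-h(z_i')-8h(z_i')^2\big).$$

By Jensen's inequality, the left side of (3) is at most $\mathbb E\sup_he^{S(h)}$. This expectation is unchanged if each pair $(z_i,z_i')$ is swapped independently with probability $1/2$. Fix the $2n$ points, let $\omega$ be their empirical measure, and consider only the randomness of the swaps.

We first reduce to finitely many $h$. Pointwise,

$$|h_{f,q}-h_{f',q'}|\le\frac{|f-f'|+2|y_q-y_{q'}|+|T^\pi q-T^\pi q'|}{64V}.$$

For $z\sim\omega$, let $\nu_1$ be the law of $x$, and let $\nu_2$ be the law of $(s',a')$ with $a'\sim\pi(\cdot|s')$. Apply Lemma 1 to $\nu=(\nu_1+\nu_2+\nu_1P^\pi)/3$. If $f',q'$ are the net points nearest to $f,q$, each of the three absolute differences on the right has $\omega$-mean at most $3V/n$.

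Thus $\mathcal H$ contains a $1/n$-net $\mathcal H_0$ in $L_1(\omega)$ of size at most $e^{CW\log n}$, which does not depend on the swaps. The map $v\mapsto v+8v^2$ is $2$-Lipschitz on $[-1/32,1/32]$, so replacing $h$ by its net point changes $S(h)$ by at most $4$.

For $|u|,|v|\le1/32$, the inequality $\cosh t\le e^{t^2/2}$ gives

$$
\begin{aligned}
\tfrac12\big(e^{u-v-8v^2}+e^{v-u-8u^2}\big)&=e^{-4(u^2+v^2)}\cosh\big((u-v)(1+4u+4v)\big)\\
&\le e^{-4(u^2+v^2)+2(u-v)^2}\le1.
\end{aligned}
$$

By independence of the swaps, each $e^{S(h)}$ therefore has mean at most $1$. Summing over $\mathcal H_0$ bounds the mean of $\sup_he^{S(h)}$ by $e^4|\mathcal H_0|$. This holds for every choice of the $2n$ points, which proves (3). ∎
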